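# Cyclic Gluings and Traced Embeddings for String Diagram Rewriting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Critical pairs of a left-connected string diagram rewriting system can be enumerated by gluing left-hand sides and discarding the gluings that contain a directed cycle. We ask whether the discarded gluings can hide equations. More precisely, does the PROP presented by a convergent left-connected system embed in a traced, or equivalently a compact closed, category? We prove that it does if every left-hand side is a tree and every right-hand side is a disjoint union of strongly connected trees. If left-hand sides may contain one undirected cycle, the question becomes undecidable, even for finite convergent systems without critical pairs. The same construction yields an analogue of Mal'cev's theorem on embedding semigroups in groups: no finite set of first-order axioms characterises the strict symmetric monoidal categories that embed in a compact closed category, or those that embed in a hypergraph category.

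## 1 Introduction

### 1.1 Equational Reasoning and Embeddings

Equations are often proved in a richer setting than the one in which they are stated. One reasons about a semigroup using inverses, or about processes using feedback. This is sound when the original structure embeds in the richer one.

For semigroups, cancellation is necessary for an embedding in a group. Mal'cev showed that it is not sufficient, and that no finite list of first-order conditions characterises embeddability [14].

For symmetric monoidal categories, feedback is modelled by a **trace** [11]. We call a symmetric monoidal category **traceable** if it embeds in a traced one. Every traced symmetric monoidal category embeds in a compact closed category [11], so traceability also says that bending wires proves no new equations.

### 1.2 String Diagram Rewriting and Cyclic Gluings

Bonchi et al. represent string diagrams by acyclic hypergraphs, and establish critical pair analysis for **left-connected** rewriting systems [2, 3]. Matsui et al. [16] give an algorithm that enumerates the critical pairs. It glues hyperedges of two left-hand sides, then glues outputs to inputs, and rejects any result with a directed cycle. They show that the second step is redundant for local confluence. In other words, feedback is harmless as long as it creates no cycle.

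We ask whether the rejected gluings are harmless too. Consider generators $a,b\colon 1\to1$, $\varepsilon\colon1\to0$ and $\eta_1,\eta_2\colon0\to1$, with rules

$$a;b\;\to\;\varepsilon;\eta_1,\qquad b;a\;\to\;\varepsilon;\eta_2. \tag{1}$$

Gluing the left-hand sides along both $a$ and $b$ gives a cycle, which is rejected. Yet this cycle rewrites to the two *acyclic* diagrams $\eta_1;\varepsilon$ and $\eta_2;\varepsilon$, so these are equal in every traced model. If (1) is part of a convergent left-connected system, must the system already prove this equation? In general, is the PROP presented by such a system traceable?

### 1.3 Contributions

The answer depends on *undirected* cycles in the rules. Our key idea is to unroll a directed cycle into a long acyclic diagram. Under (1), the diagram $(a;b)^K$ rewrites to $K-1$ copies of $\eta_1;\varepsilon$, and also to $K-2$ copies of $\eta_2;\varepsilon$, each with a bounded remainder. If left-hand sides are connected, uniqueness of normal forms forces the two scalars to agree. An undirected cycle in a left-hand side can prevent this unrolling.

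We prove the following results.

- A convergent left-connected system presents a traceable PROP if its left-hand sides are trees and its right-hand sides are disjoint unions of strongly connected trees (Thm. 3.7). The cyclic gluings need not be joinable, and rewriting need not terminate on cyclic diagrams.
- If left-hand sides may have one undirected cycle, traceability is $\Pi^0_1$-complete, even for finite convergent systems without critical pairs (Thm. 4.5).
- Traceability of strict symmetric monoidal categories is not finitely axiomatisable in first-order logic. The same holds for every property between traceability and embeddability in a hypergraph category (Thm. 5.4).

**Organisation.** Sec. 2 recalls string diagram rewriting with and without cycles. Sec. 3 proves the embedding theorem. Sec. 4 shows how to hide equations in cyclic gluings, Sec. 5 derives the Mal'cev-type theorem, and Sec. 6 concludes.

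**Related work.** Malherbe, Scott and Selinger [15] show that the symmetric monoidal subcategories of traced categories are exactly the partially traced categories. This characterises traceability by the existence of additional structure. Thm. 5.4 shows that finitely many first-order conditions on the category itself cannot replace that structure. Cancellation laws are a known obstruction to traceability; to our knowledge the observation goes back to Plotkin (see [8]).

Rewriting with acyclic feedback is studied by Hellström [10], and rewriting of traced diagrams by Ghica and Kaye [6]. Campbell [4] proves that confluence of length-reducing rewriting on cyclic words is undecidable. Our question is different, since cycles occur only in the middle of a proof. Ordinary string rewriting systems, for instance, always present traceable PROPs (Cor. 2.5).

Our proofs borrow retiming from circuit design [13] and voltage covers from graph theory [7]. Unrolling delayed feedback is familiar from stream semantics [18]. The chains in Sec. 5 are modelled on strong shift equivalence [19].

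## 2 String Diagram Rewriting with and without Cycles

Composition is written $f;g$, in diagrammatic order. An **embedding** is a faithful strong symmetric monoidal functor. All traced categories are symmetric.

### 2.1 Left-Connected Rewriting

A **diagram** over a signature $\Sigma$ is a monogamous acyclic hypergraph with ordered inputs and outputs, up to isomorphism [2, 16]. We call its nodes **wires**. A wire is **inner** if it joins two hyperedges, and **bare** if it is both an input and an output. A diagram is **closed** if it has no inputs or outputs.

Connected components are taken in the undirected sense, and a bare wire is a component on its own. The **cycle rank** $b(G)$ is the first Betti number of the undirected multigraph of hyperedges and inner wires. A **tree** is a connected diagram of cycle rank $0$.

**Definition 2.1.** A diagram is **strongly connected** if each input has a directed path, possibly empty, to each output. A rule $L\to R$ is a pair of diagrams of the same type. It is **left-connected** if $L$ is strongly connected, has a hyperedge, and has no bare wire.

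A **context** $C$ is a diagram with one distinguished hyperedge, the hole. A **step** has the form $C[L]\to C[R]$ for a rule $L\to R$. A **conversion** is a sequence of steps taken in either direction. A system is **convergent** if it is terminating and confluent, and we then write $\mathrm{nf}(G)$ for the normal form of $G$.

We use two known facts.

- Two diagrams are equal in the PROP $\mathbf P(\mathcal R)$ presented by a system $\mathcal R$ iff they are convertible [2].
- A left-connected system is locally confluent if its critical pairs are joinable [3].

Here a critical pair consists of two matches that share a hyperedge and together cover a diagram. We do not count the trivial overlap of a match with itself.

### 2.2 Looped Diagrams

A **looped diagram** is defined like a diagram, except that it may contain directed cycles and finitely many **circles**, which are closed wires meeting no hyperedge. It is **acyclic** if it has neither. Looped diagrams form the free traced PROP on $\Sigma$ [9, 11]. We write $\mathrm{Tr}\,G$ for the result of joining the last output of $G$ to its last input.

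Looped contexts, steps and conversions are defined by allowing $C$ to be looped. The rules themselves remain acyclic.

**Definition 2.2.** A system $\mathcal R$ is **traceable** if $\mathbf P(\mathcal R)$ embeds in a traced category.

**Proposition 2.3.** *A system is traceable iff any two acyclic diagrams joined by a looped conversion are convertible.*

*Proof.* Looped diagrams modulo looped conversion form a traced PROP. The condition says that the canonical functor from $\mathbf P(\mathcal R)$ to it is faithful. Conversely, a strong symmetric monoidal functor from $\mathbf P(\mathcal R)$ to a traced category interprets all looped diagrams, and the interpretation is invariant under looped steps. If the functor is faithful, the condition follows. ∎

The next observation is essentially the one behind the optimisation in [16, Sec. 4].

**Proposition 2.4.** *Let $D$ be a strongly connected diagram and $C$ a looped context. If $C[D]$ is acyclic, then so is $C$.*

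*Proof.* A cycle through the hole can be completed by a path in $D$. Other cycles and circles of $C$ are already present in $C[D]$. ∎

**Corollary 2.5.** *Let $\mathcal R$ be left-connected.*

1. *A forward looped step from an acyclic diagram is an ordinary step.*
2. *(Cancellation.) Suppose that $\mathcal R$ is confluent, that $f,g$ are convertible, and that $C$ is a looped context with $C[f]$ and $C[g]$ acyclic. Then $C[f]$ and $C[g]$ are convertible.*
3. *If every right-hand side is strongly connected, then $\mathcal R$ is traceable.*

*Proof.* Part 1 is Prop. 2.4 with $D=L$. For part 2, take a common reduct $h$ of $f$ and $g$. By part 1, both $C[f]$ and $C[g]$ rewrite to $C[h]$ by ordinary steps. For part 3, Prop. 2.4 also applies to backward steps. ∎

Part 3 covers non-commutative bimonoids, the running example of [16]. The difficulty lies with rules such as (1), which remove paths and can therefore break a cycle.

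## 3 An Embedding Theorem

**Definition 3.1.** A left-connected system is **arboreal** if

1. every left-hand side is a tree, and
2. every connected component of every right-hand side is a strongly connected tree.

Right-hand sides may be empty or contain bare wires. The system is **nearly arboreal** if condition 1 is weakened to: every left-hand side is connected and has cycle rank at most $1$.

Until the end of the proof of Thm. 3.7, we fix a convergent arboreal system. We cap each input and output of a looped diagram by a one-port hyperedge, called a **pin**, labelled by its position in the interface. Pins occur in no rule, so they do not affect rewriting.

### 3.1 Delays

**Definition 3.2.** A **delay** on a looped diagram or context assigns a rational number $\delta(w)$ to each wire and circle. It is **positive** if every directed cycle and every circle has positive total delay.

A **retiming** is given by a rational function $\pi$ on hyperedges that vanishes on pins. It replaces the delay of each wire $w$ from $e$ to $e'$ by $\delta(w)+\pi(e)-\pi(e')$.

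Retiming preserves positivity. A delay on $C$ **induces** one on $C[D]$: inner wires of $D$ get delay $0$, and delays are added when wires of $C$ are concatenated through bare wires of $D$. A positive delay induces a positive delay. Indeed, $D$ is acyclic, so each cycle or circle of $C[D]$ comes from a nonempty closed directed walk or a circle of $C$.

**Proposition 3.3.** *Let $H_0,\dots,H_k$ be a looped conversion with contexts $C_1,\dots,C_k$, where $H_0$ is acyclic. There are integer-valued positive delays on the $C_j$ such that, up to integer retiming,*

- *$C_1$ induces the zero delay on $H_0$, and*
- *$C_j$ and $C_{j+1}$ induce the same delay on $H_j$, for $0<j<k$.*

*Proof.* We construct rational delays by induction and clear denominators at the end. The zero delay on $H_0$ is vacuously positive.

Suppose that $H_{j-1}=C_j[D]$ has a positive delay, where $D$ is one side of a rule $L\to R$. Since $D$ is a forest, we can retime so that its inner wires have delay $0$. The resulting delay is induced by a delay on $C_j$. It remains to make this delay positive.

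If $D=L$, it is already positive. Each cycle through the hole extends through $L$ to a cycle of $H_{j-1}$ with the same total delay.

If $D=R$, split the hole into one hyperedge for each component of $R$, and call the result $C'$. It has the same wires as $C_j$. Its delay is positive, because the components of $R$ are strongly connected.

Choose a rational $\theta>0$ such that $\delta-\theta$ has nonnegative total on every cycle of $C'$. For a hyperedge $e$ other than a pin, let $\pi(e)$ be the least $(\delta-\theta)$-weight of a possibly empty directed path that ends at $e$ and avoids pins. Each wire $w$ from $e$ to $e'$, where neither is a pin, satisfies

$$\delta(w)+\pi(e)-\pi(e')\ge\theta .$$

After this retiming, every wire that can lie on a cycle of $C_j$ has positive delay. Circles are unchanged, so the delay on $C_j$ is positive. The delay induced on $C_j[R]$ has changed only by a retiming, constant on each component of $R$. ∎

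### 3.2 Unrolling

**Definition 3.4.** Let $H$ carry an integer-valued positive delay. Its **cover** has hyperedges $(e,t)$, for $e$ in $H$ and $t\in\mathbb Z$. Each wire $w$ from $e$ to $e'$ gives wires from $(e,t)$ to $(e',t+\delta(w))$, at the same ports. The copy of pin $i$ at time $t$ is labelled $(i,t)$, and other hyperedges keep their labels. Circles are ignored.

A **piece** consists of finitely many hyperedges of the cover and some of the wires between them. All remaining ports become inputs and outputs. Let $T_K(H)$ be the piece with all hyperedges at times $|t|\le K$ and all wires between them.

By positivity, the cover has no directed cycle, so pieces are diagrams. For a piece $T$, let $S(T)$ be the multiset of closed components of $\mathrm{nf}(T)$. These may contain pins. Put $S_K(H)=S(T_K(H))$.

We call two looped diagrams with such delays **interleaved** if there is an $r$ such that, for all $K$,

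$$S_K(H)\subseteq S_{K+r}(H')\quad\text{and}\quad S_K(H')\subseteq S_{K+r}(H).$$

This is an equivalence relation.

**Proposition 3.5.**

1. *If $T\subseteq T'$ are pieces, then $S(T)\subseteq S(T')$.*
2. *Delays that differ by an integer retiming give interleaved diagrams.*
3. *If $C$ has an integer-valued positive delay and $L\to R$ is a rule, then $C[L]$ and $C[R]$ are interleaved.*

*Proof.* (1) Write $T'=C[T]$ for a looped context $C$. By Cor. 2.5(1), $T'$ rewrites to $C[\mathrm{nf}(T)]$ by ordinary steps. Each closed component of $\mathrm{nf}(T)$ is an irreducible closed component of this diagram. Since left-hand sides are connected, it survives in $\mathrm{nf}(T')$.

(2) The map $(e,t)\mapsto(e,t-\pi(e))$ is an isomorphism of covers. It fixes pins and changes times by a bounded amount, so part 1 applies.

(3) The diagram $T_K(C)$ has $2K+1$ holes. Filling them with $L$ gives $T_K(C[L])$. Filling them with $R$ gives a reduct $T'$ of that diagram, so $S(T')=S_K(C[L])$.

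Delete the bare wires of $T'$, which contribute no closed component. What remains is a piece of the cover of $C[R]$. It lies between $T_{K-r}(C[R])$ and $T_K(C[R])$, where $r$ is the sum of the absolute values of the delays in $C$. Now apply part 1. ∎

Unrolling may also unwind undirected cycles of an acyclic diagram. We use the cycle rank to rule this out at the ends of a conversion.

**Proposition 3.6.** *If $G\to G'$ is a step, then $b(G')\le b(G)$.*

*Proof.* Write the step as $C[L]\to C[R]$. Contracting the tree $L$ gives $b(C[L])=b(C)$. Similarly $b(C[R])=b(C')$, where $C'$ has one hole for each component of $R$. Splitting a vertex of a graph does not increase its cycle rank, so $b(C')\le b(C)$. ∎

**Theorem 3.7.** *Every convergent arboreal system is traceable.*

*Proof.* By Prop. 2.3, it suffices to show that acyclic normal forms $N,N'$ joined by a looped conversion are isomorphic. By Prop. 3.3 and Prop. 3.5, the diagram $N$ with zero delay is interleaved with $N'$ carrying some integer delay. The multiset $S_K(N)$ consists of the components of $2K+1$ copies of $N$. Below, $O(1)$ denotes a quantity bounded independently of $K$.

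Call a component $Z$ of $N'$ **flat** if the signed sum of delays around each undirected cycle is zero. Its cover is then a disjoint union of copies of $Z$, and

$$b(T_K(Z))=(2K+1)\,b(Z)+O(1).$$

If $Z$ is not flat, every component of its cover is infinite. Each component of $T_K(Z)$ then meets one of the $O(1)$ wires leaving the window $|t|\le K$. Counting hyperedges, wires and components gives

$$b(T_K(Z))=(2K+1)\,(b(Z)-1)+O(1).$$

Let $\nu$ be the number of non-flat components of $N'$. Interleaving and Prop. 3.6 give

$$(2K+1)\,b(N)\le b\bigl(\mathrm{nf}(T_{K+r}(N'))\bigr)\le(2K+1)\,(b(N')-\nu)+O(1).$$

Hence $b(N)\le b(N')-\nu$. The same argument for the reversed conversion, with its own delays, gives $b(N')\le b(N)$. Therefore $\nu=0$.

It follows that $T_K(N')$ consists of $2K+O(1)$ complete copies of each component of $N'$, together with a remainder of bounded size. The complete copies are irreducible. Up to pin labels, there are finitely many possible remainders, so they contribute $O(1)$ elements to $S_K(N')$.

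If a connected pin-free diagram occurs $m$ times as a component of $N$ and $m'$ times in $N'$, interleaving gives $2Km=2Km'+O(1)$. Thus $m=m'$.

Finally, consider a pin $i$. The member of $S_K(N)$ containing $(i,0)$ is a copy of the component of $i$ in $N$. For large $K$, the member of $S_{K+r}(N')$ containing $(i,0)$ is a copy of the component of $i$ in $N'$. By interleaving, they are isomorphic. Forgetting the times in the pin labels gives an isomorphism of the two components that respects the interface. Hence $N\cong N'$. ∎

**Corollary 3.8.** *Suppose that all generators have at most one output, or that all have at most one input. Then every convergent left-connected system with connected left-hand sides is traceable.*

*Proof.* In the first case, a connected diagram is a bare wire or a tree directed towards a single root, and any output is at the root. It is therefore strongly connected, and the system is arboreal. The second case is dual. ∎

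**Example 3.9.** Take $\mu\colon2\to1$, $o\colon0\to1$ and $\varepsilon\colon1\to0$, with rules

$$(\mu\otimes1);\mu\to(1\otimes\mu);\mu,\qquad (o\otimes1);\mu\to\varepsilon;o,\qquad(1\otimes o);\mu\to\varepsilon;o,$$

$$\mu;\varepsilon\to\varepsilon\otimes\varepsilon,\qquad o;\varepsilon\to\mathrm{id}_0 .$$

This system for semigroups with a zero and discarding is convergent and arboreal, hence traceable. The zero rules remove paths, so Cor. 2.5(3) does not apply.

Nor is the system confluent on looped diagrams. Glue two copies of the first left-hand side crosswise. The resulting cycle rewrites to the feedback on $x$ of both $\mu(x,\mu(y,z))$ and $\mu(x,\mu(z,y))$. These are distinct and irreducible.

The next example shows that strong connectivity cannot be dropped from Def. 3.1(2).

**Example 3.10.** Take letters $x,y\colon1\to1$, a cup $u\colon0\to2$, a cap $v\colon2\to0$, and erasers $\eta\colon0\to1$ and $\varepsilon\colon1\to0$. For $j=1,2$, let $Z_j\colon1\to1$ be the tree obtained by joining the first output of $u$ to the $j$-th input of $v$.

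The rules are $x;y\to Z_1$ and $y;x\to Z_2$, together with erasing rules. An erasing rule replaces its left-hand side by one eraser on each input and output. There is one for each tree of the following kinds:

- an eraser joined to one other hyperedge;
- a cup feeding a letter, or a letter feeding a cap;
- a cup feeding two distinct caps, or a cap fed by two distinct cups.

All left-hand sides are strongly connected trees, and all right-hand sides are forests. The pair (number of letters, number of hyperedges) decreases lexicographically, so the system terminates.

The source of a critical pair is connected. We claim that both reducts rewrite to a single eraser on each input and output. After an erasing step, every remaining component contains an eraser, which consumes it. For a step that creates $Z_j$, the overlapping match supplies a neighbour of the two letters. This neighbour forms an erasing match with part or all of $Z_j$, which proves the claim. Hence the system is convergent.

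However, $\mathrm{Tr}(x;y)=\mathrm{Tr}(y;x)$ rewrites to both $\mathrm{Tr}\,Z_1=u;v$ and $\mathrm{Tr}\,Z_2=u;\sigma;v$, where $\sigma$ is the symmetry. These are distinct acyclic normal forms, so the system is not traceable.

## 4 Hiding Equations in Cyclic Gluings

We now allow one undirected cycle in a left-hand side. We tie the two hyperedges of (1) to a common parent, so that they can only be glued together as a pair.

**Definition 4.1.** Let $E$ be a finite set of pairs $e=(U_e,V_e)$ of diagrams of type $m_e+1\to1$, without bare wires. Add fresh generators $p,q\colon2\to1$ and $c_e\colon m_e\to2$.

Define diagrams $A_e,B_e\colon m_e+1\to1$ as follows. The first $m_e$ inputs enter $c_e$, whose outputs are $z_1,z_2$. With $x$ the last input, the output is

$$q(z_2,p(z_1,x))\ \text{ in }A_e,\qquad p(z_1,q(z_2,x))\ \text{ in }B_e .$$

The system $\mathcal R_E$ has the rules $A_e\to U_e$ and $B_e\to V_e$ for $e\in E$.

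The looped diagrams $\mathrm{Tr}\,A_e$ and $\mathrm{Tr}\,B_e$ coincide. We denote them by $W_e$. This is a cyclic gluing of $A_e$ and $B_e$, and there are looped steps

$$\mathrm{Tr}\,U_e\;\leftarrow\;W_e\;\to\;\mathrm{Tr}\,V_e. \tag{2}$$

**Proposition 4.2.** *The system $\mathcal R_E$ is left-connected and convergent, and has no critical pairs. Its left-hand sides are connected and have cycle rank $1$.*

*Proof.* Each left-hand side is a triangle in which every hyperedge reaches the only output. Every step removes one $p$, so the system terminates.

By monogamy, two matches sharing a hyperedge share all three. If they are distinct, they use $A_e$ and $B_e$ for the same $e$. Then there are wires from $p$ to $q$ and from $q$ to $p$, which is impossible in a diagram. ∎

**Example 4.3.** Let $E$ consist of the pair $(\varepsilon;\eta_1,\ \varepsilon;\eta_2)$. By (2), every traced model identifies the distinct normal forms

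$$s_1=\eta_1;\varepsilon\qquad\text{and}\qquad s_2=\eta_2;\varepsilon .$$

This nearly arboreal system of two rules is therefore not traceable, although it satisfies all the cancellation laws of Cor. 2.5(2).

We next show that (2) is the only source of new equations. We do so in the richer setting of **hypergraph categories**, in which every object carries a special commutative Frobenius structure compatible with $\otimes$. These categories are compact closed, hence traced.

Arbitrary hypergraphs with discrete interfaces form the free hypergraph PROP on a signature [1]. A **Frobenius step** is $C[L]\to C[R]$, where $C$ is any such hypergraph with one hole. The quotient by Frobenius steps is a hypergraph category. As in Prop. 2.3, $\mathbf P(\mathcal R)$ embeds in a hypergraph category iff diagrams joined by a Frobenius conversion are convertible.

In a hypergraph with interface, call two ports **linked** if they share a node that meets no other port and is not in the interface. A **triple** consists of hyperedges labelled $c_e,p,q$ such that the two outputs of $c_e$ are linked to the first inputs of $p$ and $q$, respectively. Distinct triples are disjoint.

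A triple may also have a link from the output of $p$ to the second input of $q$, or from the output of $q$ to the second input of $p$. Call it **single** if it has exactly one of these links, and **double** if it has both. Frobenius steps of $\mathcal R_E$ take place exactly at single and double triples. A single triple admits one step, and a double triple is an occurrence of some $W_e$.

**Proposition 4.4.** *Rewriting all single triples of a hypergraph $G$ gives a well-defined hypergraph $\overline G$, with the following properties.*

1. *If $G$ is a diagram, then $\overline G=\mathrm{nf}(G)$.*
2. *If $G\to G'$ is a Frobenius step, then either $\overline{G'}=\overline G$, or $\overline{G'}$ is obtained from $\overline G$ by replacing one occurrence of some $W_e$ with $\mathrm{Tr}\,U_e$ or $\mathrm{Tr}\,V_e$.*

*Proof.* Right-hand sides have no bare wires. Hence a step merges no nodes, and each port at the boundary of the match is replaced by a port of the right-hand side. Links between ports of other hyperedges are therefore unchanged. Right-hand sides also contain none of $c_e,p,q$.

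So a step removes one triple, creates none, and leaves all others as they were. Steps at different triples commute. This proves that $\overline G$ is well defined, and gives part 2. Part 1 holds because a diagram has no double triple. ∎

**Theorem 4.5.** *For finite, convergent, nearly arboreal systems without critical pairs, traceability is $\Pi^0_1$-complete. So is embeddability of the presented PROP in a hypergraph category.*

*Proof.* Failure of either property is witnessed by a finite conversion, looped or Frobenius, between distinct normal forms. Both properties are therefore in $\Pi^0_1$.

For hardness, take a finitely presented monoid $M$ and words $w_1,w_2$. The problem whether $w_1=w_2$ in $M$ is $\Sigma^0_1$-complete [17]. Regard the letters as generators $1\to1$, and add $h\colon3\to1$, $\varepsilon\colon1\to0$ and $\eta,\eta_1,\eta_2\colon0\to1$. Write $[f,g]=(f\otimes g\otimes1);h$. Let $E$ consist of the pairs

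- $([a,1],\,[1,a])$ for each letter $a$;
- $([l,1],\,[r,1])$ for each relation $l=r$ of $M$;
- $(\varepsilon;\eta_i,\ [\eta;w_i,\ \eta])$ for $i=1,2$.

All these generators have at most one output, so the right-hand sides satisfy Def. 3.1(2). By Prop. 4.2, $\mathcal R_E$ belongs to the stated class.

Call a replacement from (2), in either direction, a **move**. For words $u,v$, put $\langle u,v\rangle=\mathrm{Tr}\,[\eta;u,\ \eta;v]$. Consider moves starting from $s_1$, and omit the intermediate diagrams containing some $W_e$. The possible changes are exactly

$$\langle ua,v\rangle\leftrightarrow\langle u,va\rangle,\qquad\langle ul,v\rangle\leftrightarrow\langle ur,v\rangle,\qquad s_i\leftrightarrow\langle w_i,1\rangle .$$

Read $\langle u,v\rangle$ as the word $u$ followed by the reverse of $v$. The first change moves a cursor through this word, and the second applies a relation at the cursor. Thus $s_1$ and $s_2$ are joined by moves iff $w_1=w_2$ in $M$. In that case the moves form a looped conversion, and $\mathcal R_E$ is not traceable.

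Suppose now that $w_1\ne w_2$. Let $N,N'$ be normal diagrams joined by a Frobenius conversion. By Prop. 4.4, they are joined by moves.

Each of $W_e$, $\mathrm{Tr}\,U_e$ and $\mathrm{Tr}\,V_e$ is connected. Hence a move turns one connected component into one connected component. Moreover, each of these diagrams contains a directed cycle, apart from the closed diagrams $s_1$ and $s_2$.

A component of $N$ other than $s_1,s_2$ therefore never changes. A component $s_i$ ends as an acyclic component that admits a move, so it ends as $s_1$ or $s_2$. Since $w_1\neq w_2$, it ends as $s_i$. Thus $N\cong N'$, and $\mathbf P(\mathcal R_E)$ embeds in a hypergraph category. ∎

## 5 A Mal'cev-Type Theorem

Undecidability alone does not exclude a finite axiomatisation, since one universal sentence can express a $\Pi^0_1$ condition. Moreover, a variable for a morphism can stand for an arbitrarily large diagram. We therefore need proofs that remain long even when any valid equation may be used as a single step.

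**Definition 5.1.** For $n\ge1$, let $X_0=\varepsilon;\eta_1$ and $X_n=\varepsilon;\eta_2$, and let $X_1,\dots,X_{n-1}$ be distinct generators $1\to1$. Let $\mathbf P_n$ be the PROP presented by $\mathcal R_E$ for $E=\{(X_{i-1},X_i)\mid1\le i\le n\}$.

A **leap** replaces $C[f]$ by $C[g]$, where $f,g$ are diagrams equal in $\mathbf P_n$ and $C$ is any hypergraph with interface and one hole.

By (2), there is a looped conversion of length $2n$:

$$s_1=\mathrm{Tr}\,X_0\leftarrow W_1\to\mathrm{Tr}\,X_1\leftarrow W_2\to\cdots\leftarrow W_n\to\mathrm{Tr}\,X_n=s_2 . \tag{3}$$

Hence no $\mathbf P_n$ is traceable.

**Proposition 5.2.** *Two diagrams joined by fewer than $n$ leaps are equal in $\mathbf P_n$.*

*Proof.* The $2n+1$ diagrams in (3) are closed, connected and pairwise non-isomorphic. Call a component of $\overline G$ a **token** if it is one of them, and give it the corresponding position in $\{0,\dots,2n\}$.

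By Prop. 4.4, a forward Frobenius step either leaves $\overline G$ unchanged or moves one token from an odd position to an adjacent even position. A forward sequence of any length therefore moves each token by at most one position, and changes nothing else.

In a leap, both $C[f]$ and $C[g]$ rewrite forward to $C[\mathrm{nf}(f)]$. So a leap moves each token by at most two positions, and changes nothing else.

If $G$ is a diagram, then $\overline G=\mathrm{nf}(G)$ is acyclic, and all its tokens are at positions $0$ and $2n$. Fewer than $n$ leaps cannot carry a token from one end to the other. The two normal forms are therefore equal. ∎

We regard strict symmetric monoidal categories as first-order structures with two sorts, objects and morphisms. The language has domain, codomain, identity, composition (as a ternary relation), tensor, unit and symmetry. By Łoś's theorem [5], a first-order formula holds in an ultraproduct iff it holds in almost all factors.

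**Proposition 5.3.** *Every non-principal ultraproduct $\mathbf C$ of the $\mathbf P_n$ embeds in a hypergraph category.*

*Proof.* Let $\mathbf H$ be the following coloured PROP. Its colours are the objects of $\mathbf C$. It has Frobenius generators on each colour. It also has a generator

$$\ulcorner f\urcorner\colon(Y_1,\dots,Y_j)\to(Y'_1,\dots,Y'_l)$$

for each such pair of lists and each $f\colon Y_1\otimes\dots\otimes Y_j\to Y'_1\otimes\dots\otimes Y'_l$ in $\mathbf C$. Its equations are

1. the laws of special commutative Frobenius structures, and
2. all equations between parallel Frobenius-free terms with the same value in $\mathbf C$.

Then $\mathbf H$ is a hypergraph category. The assignment $Y\mapsto(Y)$, $f\mapsto\ulcorner f\urcorner$ is a strong symmetric monoidal functor, whose structure isomorphisms are generators of the form $\ulcorner\mathrm{id}\urcorner$. We show that it is faithful.

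Suppose that $\ulcorner f\urcorner=\ulcorner g\urcorner$. A derivation of this equation uses finitely many colours and generators, and some number $k$ of steps of the second kind. Choose representing sequences for these colours and generators, including $(f_n)$ for $f$ and $(g_n)$ for $g$. For almost all $n$, their $n$-th entries have the required types and satisfy the $k$ equations in $\mathbf P_n$.

For such an $n$, interpret the derivation in the free hypergraph PROP on the signature of $\mathbf P_n$. A colour becomes a number of wires, with its canonical Frobenius structure. Each remaining generator becomes a fixed diagram representing its $n$-th entry.

Steps of the first kind become equalities of hypergraphs, and steps of the second kind become leaps. If $n>k$, Prop. 5.2 gives $f_n=g_n$. The ultrafilter is non-principal, so this holds for almost all $n$. Hence $f=g$. ∎

**Theorem 5.4.** *Let $\mathcal K$ be a class of strict symmetric monoidal categories. Suppose that $\mathcal K$ contains all those that embed in a hypergraph category, and that all its members are traceable. Then $\mathcal K$ is not finitely axiomatisable in first-order logic.*

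*More precisely, every first-order sentence true throughout $\mathcal K$ holds in all but finitely many $\mathbf P_n$, although no $\mathbf P_n$ belongs to $\mathcal K$.*

*Proof.* Suppose that a sentence true throughout $\mathcal K$ fails in $\mathbf P_n$ for infinitely many $n$. Choose a non-principal ultrafilter containing this set of indices. The sentence fails in the ultraproduct, which belongs to $\mathcal K$ by Prop. 5.3. This is a contradiction.

By (3), no $\mathbf P_n$ belongs to $\mathcal K$. A finite axiomatisation would give a single sentence true throughout $\mathcal K$ and false in every $\mathbf P_n$, so there is none. ∎

The theorem applies in particular to embeddability in traced categories, in compact closed categories [12], and in hypergraph categories.

## 6 Conclusion and Future Work

Cyclic gluings play no role in checking confluence of acyclic diagrams, but they can change the equational theory once feedback is allowed. For convergent arboreal systems they never do. With one undirected cycle in each left-hand side, they can hide an arbitrary monoid word problem in a system that has no critical pairs. They also show that traceability has no finite first-order axiomatisation.

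Example 4.3 and Example 3.10 show that Thm. 3.7 fails if we drop the tree condition on left-hand sides, or the strong connectivity of components of right-hand sides. We do not know whether those components must also be trees. Removing that condition would cover systems that combine the bimonoid law with path-removing rules. It also remains open whether every convergent arboreal system presents a PROP that embeds in a hypergraph category.
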